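\documentclass[twocolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Temperature Limits of Stochastic Annealing with Bounded Energy Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how cold a simulation with exact detailed balance can be run when each move is decided from one estimate, with an additive error of known density, and the true energy changes range over $[-D,D]$. For densities obeying the Paley--Wiener condition and having exponential, stretched exponential or power-law tails $e^{-V}$, the lowest temperature is asymptotic to $D/V(2D)$ at large $D$. This halves the known limit for exponential tails and admits heavy tails which were previously excluded. For quasi-analytic densities with a finite moment of some positive order, bounding the energy changes gains nothing.
\end{abstract}

\maketitle

We study Monte Carlo simulation in which each move is accepted or rejected on the strength of a single noisy estimate of its energy change. Ball, Fink and Bowler \cite{BFB} showed that detailed balance can survive such noise exactly. They also identified a restriction which they called fundamental: the chance of underestimating by $t$ must decay at least as fast as $e^{-t/T}$. Errors with tail $e^{-\gamma t}$ then allow no cooling below $T=1/\gamma$, and heavier tails are excluded at every temperature. Their argument sends the energy change to infinity, whereas local moves in many systems change the energy by a bounded amount. In this letter we find what replaces the restriction in that case. Depending on the smoothness of the error density, it can hold unchanged or give way to a lower limit, which we determine sharply for the three standard types of tail.

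Ceperley and Dewing \cite{CD} solved the Gaussian case earlier, and likewise concluded that large errors must be exponentially rare. Nicholls \textit{et al.} \cite{NFW} placed both methods in a common framework. Storing the estimated Boltzmann factor as part of the state \cite{AR} requires that factor to have a finite mean, which is again an exponential moment of order $1/T$. Other exact methods draw a random number of estimates per move, for Gaussian errors \cite{BBM} or estimates bounded above \cite{SGC}. Chen \textit{et al.} \cite{CCDR} proved that heavy tails obstruct accurate sampling from noisy gradients when only a moment bound is known. We know of no earlier single-estimate rule which passes the limit of Ref.~\cite{BFB}. The two smoothness classes we use come from the prediction theory of Krein, Levinson and McKean \cite{Krein,Polt}.

Let a move with true energy change $\Delta$ produce the estimate $x=\Delta+\xi$. The errors $\xi$ are independent, with a known density $f$ that does not depend on $\Delta$. If the move is accepted with probability $A(x)$, its net acceptance probability is
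\begin{equation}
K(\Delta)=\int f(x-\Delta)A(x)\,dx .
\label{K}
\end{equation}
We call a function \emph{balanced} where it obeys
\begin{equation}
K(\Delta)=e^{-\beta\Delta}K(-\Delta),\qquad \beta=1/T>0 .
\label{DB}
\end{equation}
An \emph{exact rule} on the window $[-D,D]$ is a measurable $A$, with $0\le A\le1$, whose $K$ is balanced and not identically zero on the window. The rule may depend on $f$, $\beta$ and $D$. We write $\beta_{\max}(D)$ for the supremum of the $\beta$ at which one exists.

A simple case shows that the window matters. For the Laplace density $f(x)=\frac{\gamma}{2}e^{-\gamma|x|}$, the rule of Ref.~\cite{BFB} ceases to be a probability once $\beta>\gamma$. Suppose instead that we accept just when $x<-D$. Then
\begin{equation}
K(\Delta)=\tfrac12e^{-\gamma(D+\Delta)},\qquad|\Delta|\le D,
\label{crude}
\end{equation}
which is balanced at $\beta=2\gamma$. The logistic density has the same exponential tails, yet we will see that it allows nothing beyond $\beta=\gamma$ on any window.

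To describe the difference we use the transform $\widetilde f(p)=\int e^{-px}f(x)\,dx$, and put
\[
\ell(\omega)=-\ln|\widetilde f(i\omega)|,\qquad \ell_*(\omega)=\inf_{t\ge\omega}\ell(t).
\]
We call $f$ \emph{rough} (the Paley--Wiener condition) or \emph{quasi-analytic} according as
\begin{equation}
\int_0^\infty\frac{\ell(\omega)\,d\omega}{1+\omega^2}<\infty
\quad\text{or}\quad
\int_0^\infty\frac{\ell_*(\omega)\,d\omega}{1+\omega^2}=\infty .
\label{classes}
\end{equation}
Exactly one of these holds whenever $|\widetilde f(i\omega)|$ decreases with $|\omega|$. Our first two results are as follows.

(I) \emph{Let $f$ be quasi-analytic, with a finite absolute moment of some order $\kappa>0$. Then a rule which is exact on one window is exact for all $\Delta$. Such a rule exists if and only if $\Pr(\xi<-t)=O(e^{-\beta t})$ as $t\to\infty$.}

(II) \emph{Let $f$ be rough. If $\widetilde f(\beta/2)<\infty$, there is an exact rule on every window. Whatever the tails of $f$, there is one for all sufficiently large $D$ and all $\beta\le1/(30D)$.}

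For sharp limits we specify the tails. Writing $\asymp$ for equality up to positive constant factors, suppose that for all $x$
\begin{equation}
f(x)\asymp(1+|x|)^b\,e^{-V(|x|)} .
\label{tails}
\end{equation}
Here either $V(t)=\gamma t^a$ with $\gamma>0$, $0<a\le1$ and $b$ real, or $V(t)=\alpha\ln(1+t)$ with $\alpha>0$ and $b=-1$. In the second case we set $a=0$. Each $V$ is increasing and concave with $V(0)=0$, and hence subadditive.

(III) \emph{Let $f$ be rough and obey eq.~(\ref{tails}). Then as $D\to\infty$,}
\begin{equation}
\beta_{\max}(D)\sim V(2D)/D\sim2^aV(D)/D .
\label{floor}
\end{equation}
\emph{At $\beta=\lambda V(D)/D$, with $0<\lambda<2^a$ fixed, the best acceptance of a neutral move among exact rules is}
\begin{equation}
\sup K(0)=e^{-[\max(\lambda-1,0)+o(1)]V(D)} .
\label{price}
\end{equation}
\emph{If $a<1$ and $\lambda<1$, there are exact rules for which}
\begin{equation}
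K(\Delta)=(1-o(1))\min(1,e^{-\beta\Delta})
\label{free}
\end{equation}
\emph{uniformly on the window.}

Below, $C$ denotes a constant whose value may change from line to line.

We start with the bounds which no rule can pass. Those in (III) are likelihood ratio bounds, of the kind used by Hellman and Cover \cite{HC}. For $a>0$, subadditivity gives $f(x)\le C(1+|t|)^{|b|}e^{V(|t|)}f(x-t)$. Inserting this in eq.~(\ref{K}), we have on the window
\begin{equation}
K(\Delta)\le e^{V(D-\Delta)+O(\ln D)}K(D).
\label{LR}
\end{equation}
Since $K(D)=e^{-\beta D}K(-D)>0$, the choice $\Delta=-D$ yields $\beta D\le V(2D)+O(\ln D)$. The choice $\Delta=0$ yields $K(0)\le e^{V(D)-\beta D+O(\ln D)}$. Together with $K\le1$, these are the upper bounds in eqs.~(\ref{floor}) and (\ref{price}).

For $a=0$ only eq.~(\ref{floor}) needs an upper bound, and we must average to obtain the right constant. Fix $0<\epsilon<\frac12$, let $h=\epsilon D$, and put $f_h(x)=\int_{x-h}^{x+h}f$ and
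\[
\bar K(y)=\int_{y-h}^{y+h}K=\int A(x)f_h(x-y)\,dx .
\]
Let $|y|,|y'|\le D$. When $|x|\ge3D$ we have $f_h(x-y)\le Cf_h(x-y')$. Otherwise $f_h(x-y)\le1$ and $f_h(x-y')\ge\epsilon D^{-\alpha}/C$. Hence $\bar K(y)\le C\epsilon^{-1}D^\alpha\bar K(y')$. Balance requires $\bar K(D-h)\le e^{-\beta(D-2h)}\bar K(h-D)$, so
\[
(1-2\epsilon)\beta D\le\alpha\ln D+\ln(C/\epsilon).
\]
As $\epsilon$ is arbitrary, the bound follows.

The obstruction in (I) rests on a theorem of Levinson \cite{Lev}. Let $\psi\ge0$ be nondecreasing, with $\int_1^\infty\psi(\omega)\omega^{-2}d\omega=\infty$. If an integrable function has Fourier transform $O(e^{-\psi(|\omega|)})$ and vanishes on an interval, then it vanishes almost everywhere. We apply this to
\[
R(\Delta)=g(\Delta)K(\Delta)-g(-\Delta)K(-\Delta),
\]
where $g(\Delta)=e^{\beta\Delta/2-\Delta^2/2}$. For an exact rule, $R$ is continuous and vanishes on the window.

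The Fourier transform of $gK$ at $\omega$ is $\int Av$, where
\[
v(x)=\int f(x-\Delta)g(\Delta)e^{-i\omega\Delta}d\Delta .
\]
The transform of $v$ at frequency $t$ has modulus $Ce^{-\ell(t)-(t+\omega)^2/2}$. Splitting the inversion integral at $|t|=|\omega|/2$ gives $|v|\le Ce^{-\psi(|\omega|)}$, with
\[
\psi(\omega)=\min\{\ell_*(\omega/2),\,\omega^2/8\}.
\]
Also $|v|\le f*g$, so $\int_{|x|>X}|v|\le CX^{-\kappa}$. Taking $X=e^{\psi/(1+\kappa)}$, we find $\int|v|\le Ce^{-\kappa\psi/(1+\kappa)}$, and the transform of $R$ obeys the same bound. If $\int_1^\infty\psi\,\omega^{-2}d\omega$ were finite, monotonicity would force $\psi=o(\omega)$. Then $\psi=\ell_*(\omega/2)$ for large $\omega$, contradicting eq.~(\ref{classes}). Levinson's theorem therefore gives $R\equiv0$, and $K$ is balanced everywhere.

The reasoning of Ref.~\cite{BFB} now applies. From $K(\Delta)\le e^{-\beta\Delta}$ we get
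\[
\int A(x)\Pr(\xi<x-t)\,dx=\int_t^\infty K\le e^{-\beta t}/\beta .
\]
Restricting $x$ to a unit interval on which $A$ has positive integral gives the tail condition in (I). Conversely, that condition bounds the mass of $e^{-\beta y}f(y)$ uniformly over unit intervals. The following Gaussian variant of their general rule is then bounded:
\[
A(x)\propto\int g(y-x)e^{-\beta y}f(y)\,dy .
\]
For this rule $e^{\beta\Delta/2}K(\Delta)$ is proportional to the mean of $e^{-\beta(\xi+\xi')/2-(\Delta+\xi-\xi')^2/2}$ over two independent errors. Exchanging the errors shows that this is even in $\Delta$, which completes the proof of (I).

We now turn to constructing rules for rough densities. We will first balance $K$ approximately, leaving an analytic residual, and then remove the residual by a change too small to make $A$ negative. Write
\[
[u]A(x)=\int u(t)A(x+t)\,dt ,
\]
so that $K=[f]A$ and $[u][v]=[u*v]$. Choose $\omega_0>0$ with $\ell\le1$ on $[-\omega_0,\omega_0]$, and let $J=\pi^{-1}\int_{|\omega|>\omega_0}\ell(\omega)\omega^{-2}d\omega$, which is finite. The correction is supplied by the following statement.

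\emph{Let $0<\eta\le1$ and $0<\tau\le\frac12$ satisfy $\tau^2\eta D\ge2J$. For every entire function $r$ which is real on the real axis, there is a real function $B$ with}
\begin{equation}
[f]B=r\ \text{ on }[-D,D],\qquad|B|\le\frac{10}{\tau\eta}\max_Q|r| ,
\label{correct}
\end{equation}
\emph{where $Q$ is the rectangle $|\mathrm{Re}\,\zeta|\le(1+\eta)D$, $|\mathrm{Im}\,\zeta|\le3\tau D$.}

The proof begins with the Poisson estimate that underlies Krein's theorem \cite{Krein}. Take finitely many $\Delta_j$ in the window, and real $w_j$ such that $\phi(x)=\sum w_jf(x-\Delta_j)$ has $\int|\phi|\le1$. Then $\Psi(p)=\sum w_je^{p\Delta_j}$ obeys $\ln|\Psi(i\omega)|\le\ell(\omega)$. Since $e^{\mp Dp}\Psi(p)$ is bounded and analytic for $\pm\mathrm{Re}\,p\ge0$, off the imaginary axis we have
\[
\ln|\Psi(p)|\le D|\mathrm{Re}\,p|+\frac{|\mathrm{Re}\,p|}{\pi}\int\frac{\ell(\omega)\,d\omega}{|p-i\omega|^2}.
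\]
Let $z$ be any of the four numbers $\pm\tau\pm i\sqrt{1-\tau^2}$, and take $p=tz$ with $t>0$. The range $|\omega|\le\omega_0$ contributes at most $1$. Because $|p-i\omega|\ge\tau|\omega|$, the rest contributes at most $Jt/\tau\le\tau\eta Dt/2$. Thus
\[
|\Psi(tz)|\le e^{1+\tau(1+\eta/2)Dt}.
\]
The four lines $\mathrm{Re}(z\zeta)=\tau(1+\eta)D$ bound a rhombus which surrounds the window, lies in $Q$, and has perimeter below $10D$. On the side belonging to $z$,
\[
\Big|\sum_j\frac{w_j}{\zeta-\Delta_j}\Big|=\Big|\int_0^\infty e^{-tz\zeta}\Psi(tz)\,dt\Big|\le\frac{2e}{\tau\eta D}.
\]
Cauchy's formula on the rhombus, followed by rescaling of the $w_j$, now gives for arbitrary real coefficients
\[
\Big|\sum_jw_jr(\Delta_j)\Big|\le\frac{10}{\tau\eta}\max_Q|r|\int|\phi| .
\]
So $\phi\mapsto\sum w_jr(\Delta_j)$ is a well defined, bounded linear functional on a subspace of $L^1$. By the Hahn--Banach theorem it equals $\int B\phi$ for some $B$ bounded by its norm, which is eq.~(\ref{correct}).

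Our residuals will be made analytic by smoothing. If $G$ is a Gaussian density of variance $w^2$ and $u$ grows at most exponentially, then $[G]u$ is entire and
\begin{equation}
|[G]u(x+iy)|\le e^{y^2/2w^2}\,[G]|u|(x).
\label{gauss}
\end{equation}

This is already enough for (II). We may enlarge the window until $D\ge8J$, and take $\eta=1$, $\tau=\frac12$. If $\beta D\le1/30$, the function $r(\zeta)=e^{-\beta\zeta/2}-1$ has modulus below $1/20$ on $Q$. Then $|B|\le1$, and $A=(1+B)/2$ is a probability with $K=\frac12e^{-\beta\Delta/2}$ on the window.

Suppose next that $\widetilde f(\beta/2)<\infty$, and let $G$ be the standard Gaussian. The unbounded function $A_0=e^{-\beta x/2}$ gives $[f*G]A_0\propto e^{-\beta\Delta/2}$, which is balanced. Let $A_1$ be $A_0$ clipped to the range $[\delta,M]$, and let $r=[G][f](A_0-A_1)$. If $Y$ has density $f*G$, eq.~(\ref{gauss}) bounds $\max_Q|r|$ by a multiple, depending only on $D$, of
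\[
\delta\Pr\big(e^{-\beta(2D+Y)/2}<\delta\big)+\big\langle(e^{\beta(2D-Y)/2}-M)_+\big\rangle .
\]
The first term is $o(\delta)$ as $\delta\to0$, and the second tends to zero as $M\to\infty$. Choosing $\delta$ and then $M$, we obtain $|B|\le\delta/2$. The function $[G]A_1+B$ is then positive and bounded, and $[f]$ maps it to $[f*G]A_0$ on the window. Dividing it by its supremum gives the required rule.

To attain the limits in (III) we must shape the rule more carefully. Fix $0<\lambda<2^a$, and put $N=V(D)$ and $\beta=\lambda N/D$. Thus $\beta$ is constant when $a=1$, while $\beta\ln D\to0$ when $a<1$. Take $L=1+5\epsilon$, with $0<\epsilon<\frac15$ so small that $\lambda L^2\le2^a$. Let $L^1(\rho)$ be the convolution algebra with norm $\int|u|\rho$, where $\rho(t)=e^{V(|t|)/L}$. It contains $f$. From here on, constants may depend on $f$, $\lambda$ and $\epsilon$, but not on $D$.

We first need a signed filter which removes the tails of the noise. We claim that there is a real $m\in L^1(\rho)$ such that $\theta=f*m$ obeys
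\begin{equation}
\int\theta=1,\qquad\int|\theta(t)|e^{MV(|t|)}dt<\infty\ \text{ for all }M,
\label{filter}
\end{equation}
and, when $a=1$, such that $\widetilde\theta>0$ on the real axis.

For $a<1$ we use Wiener's local inversion argument. Choose $a<a'<1$. Gevrey cutoff functions \cite{Hor} provide real $\theta$ and $\chi$, both $O(e^{-|t|^{a'}})$, whose Fourier transforms take values in $[0,1]$ and are supported where $|1-\widetilde f(i\omega)|\le\frac12$. We can arrange that $\widetilde\theta(0)=1$, and that $\widetilde\chi(i\omega)=1$ wherever $\widetilde\theta(i\omega)\ne0$. Since $\rho$ is submultiplicative and $\ln\rho(t)=o(|t|)$, the spectral radius of an element of $L^1(\rho)$ is the maximum modulus of its Fourier transform \cite{GRS}. For $u=\chi-f*\chi$ this is at most $\frac12$. So $m=\theta+\theta*u+\theta*u*u+\cdots$ converges in $L^1(\rho)$, and taking transforms gives $f*m=\theta$.

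For $a=1$, $\widetilde f$ is analytic in $|\mathrm{Re}\,p|<\gamma$ and bounded on narrower strips, and we must cancel its zeros. Fix $\gamma/L<\gamma_1<\gamma_2<\gamma_3<\gamma$. For each integer $n$ consider the nested rectangles
\[
S_j:\quad|\mathrm{Re}\,p|\le\gamma_j,\quad|\mathrm{Im}\,p-n|\le j,\qquad j=1,2,3.
\]
Roughness gives a point of $S_1$ at which $|\widetilde f|\ge e^{-C(1+n^2)}$. By Jensen's formula, after mapping $S_3$ conformally to a disc, $\widetilde f$ has $O(1+n^2)$ zeros in $S_2$. Let $P_n$ be the monic polynomial with these zeros. The quotient $\widetilde f/P_n$ has no zeros in $S_2$. Its modulus is at most $e^{C(1+n^2)}$ on $S_3$ by the maximum principle, and at least $e^{-C(1+n^2)}$ at the chosen point. Harnack's inequality for its logarithmic modulus gives
\begin{equation}
|\widetilde f/P_n|\ge e^{-C(1+n^2)}\quad\text{throughout }S_1 .
\label{harnack}
\end{equation}
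By the same count, the zeros $p_j$ in the strip $|\mathrm{Re}\,p|\le\gamma_2$, listed with multiplicity, have $\sum|p_j|^{-4}<\infty$. We define the entire function
\[
\widetilde\theta(p)=e^{-p^8}\prod_jW(p/p_j),
\]
where $W(z)=(1-z)e^{z+z^2/2+z^3/3}$. The $p_j$ are nonreal and come in conjugate pairs, so $\widetilde\theta$ is positive on the real axis. We have $|W(z)|\le e^{C|z|^4}$ and $|W(z)/(1-z)|\le Ce^{C|z|^4}$. Hence $\widetilde\theta$ is bounded by $\exp[C(1+|p|^4)-\mathrm{Re}(p^8)]$, and by eq.~(\ref{harnack}) so is $\widetilde m=\widetilde\theta/\widetilde f$ for $|\mathrm{Re}\,p|\le\gamma_1$. This bound decays rapidly along any vertical strip. Inverting the transforms and shifting contours gives real functions $m=O(e^{-\gamma_1|t|})$ and $\theta=O(e^{-M|t|})$ for every $M$, as claimed.

Next we choose the acceptance profile to aim for. Set
\[
s_2=\min(\lambda,L^{-2}),\qquad s_1=\lambda-s_2\le s_2 .
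\]
Let $k_0$ be the continuous function which is zero for $x\le-LD$, has slope $-s_1N/D$ on $(-LD,0)$ and slope $-s_2N/D$ on $(0,LD)$, and is constant thereafter. Let $k(x)$ be the average of $k_0$ over $[x-\ln D,x+\ln D]$, and put $K_0=e^k$. Then $e^{-2N}\le K_0\le1$ and $|k-k_0|\le\beta\ln D$. Since $s_1+s_2=\lambda$, $K_0$ is balanced for $|x|\le LD-\ln D$.

The largest fall of $k_0$ over a distance $t$ interpolates linearly between the values $0$, $s_2LN$ and $\lambda LN$ at $t=0$, $LD$ and $2LD$, and is constant beyond. These values are at most $0$, $V(D)/L$ and $V(2D)/L$. By concavity of $V$ the fall is at most $V(t)/L$ for all $t$, and averaging preserves this bound. Hence
\begin{equation}
K_0(x+t)\le\rho(t)K_0(x)\quad\text{for all }x,t .
\label{moderate}
\end{equation}

Filters act on $K_0$ almost as they do on a pure exponential. Put $\sigma(x)=0$ if $a<1$, and $\sigma(x)=-k'(x)\in[0,\gamma/L^2]$ if $a=1$. Whenever $u_D\to u$ in $L^1(\rho)$ as $D\to\infty$, we have
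\begin{equation}
\frac{[u_D]K_0(x)}{K_0(x)}=\widetilde u(\sigma(x))+o(1)\quad\text{uniformly in }x .
\label{local}
\end{equation}
Indeed $|k(x+t)-k(x)+\sigma(x)t|$ is at most $\beta|t|$ in the first case and $\beta t^2/\ln D$ in the second. It therefore tends to zero uniformly for bounded $t$. Large $t$ is controlled by eq.~(\ref{moderate}) and by $e^{-\sigma t}\le\rho(t)$.

To keep balance while filtering, we adapt the symmetrisation of Ref.~\cite{BFB}. Put $u^\sharp(t)=e^{\beta t}u(-t)$, whose transform is $\widetilde u(\beta-p)$. If $H$ is balanced at $x+t$ for all $t$ in the support of $u$, then changing $t$ to $-t$ gives
\[
[u]H(x)=e^{-\beta x}[u^\sharp]H(-x).
\]
So filters with $u=u^\sharp$ preserve balance. Any $v*v^\sharp$ is such a filter. So is the Gaussian $G$ with variance $D/N$ and mean $\lambda/2$, which we use from now on; its mean is the penalty shift of Ref.~\cite{CD}.

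Let $\theta_D$ be $\theta$ set to zero outside $|t|\le\epsilon D$, and define
\begin{equation}
A_1=[m*\theta_D^\sharp]K_0 .
\label{A1}
\end{equation}
Concavity gives $\beta|t|\le\lambda V(|t|)$ for $|t|\le D$. By eq.~(\ref{filter}) and dominated convergence, $\theta_D^\sharp$ therefore converges in $L^1(\rho)$, to $\theta(-t)$ if $a<1$ and to $\theta^\sharp$ if $a=1$. Equation~(\ref{local}) shows that $A_1/K_0=1+o(1)$ in the first case. In the second, $A_1/K_0=\widetilde m(\sigma)\widetilde\theta(\beta-\sigma)+o(1)$, and this product is positive and continuous on the compact range of $\sigma$. Thus $A_1\asymp K_0$ for large $D$, although the filters are signed.

It remains to make the balance exact. We have $[f]A_1=[\theta*\theta_D^\sharp]K_0$. By eq.~(\ref{filter}) and $V(\epsilon D)\ge\epsilon N$, this differs from
\[
K_1=[\theta_D*\theta_D^\sharp]K_0
\]
by $O(e^{-MN})$ uniformly, for every $M$. For large $D$ the function $K_1$ is uniformly bounded, and balanced on $|x|\le(1+2\epsilon)D$. Let $K_2$ equal $K_1$ there and vanish elsewhere. Then $K_2$ and $[G]K_2$ are balanced on the whole line. We take as residual
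\[
r=[G]\big(K_2-[f]A_1\big),
\]
and apply eq.~(\ref{correct}) with $\eta=\epsilon$ and $\tau=\sqrt{2J/(\epsilon D)}$.

The rectangle $Q$ now has height $O(\sqrt D)$, so the factor $e^{y^2/2w^2}$ in eq.~(\ref{gauss}) is at most $e^{CN}$. So is the factor $10/(\tau\eta)$, because $\ln D=O(N)$. The mass of $G$ outside $[-\epsilon D,\epsilon D]$ is $O(e^{-DN/C})$. Hence $[G]|K_2-[f]A_1|=O(e^{-MN})$ on $|x|\le(1+\epsilon)D$, for every $M$. Taking $M$ large, we conclude that $\sup|B|=o(e^{-2N})$, which is negligible beside $K_0$ everywhere. Our rule is
\begin{equation}
A=\frac{[G]A_1+B}{\sup\,([G]A_1+B)} .
\label{rule}
\end{equation}
On the window, $[f]A$ is a multiple of $[G]K_2$ and so is exactly balanced.

Since $|k'|\le\beta$, the ratio $[G]K_0/K_0$ lies between the two numbers $\int G(t)e^{\pm\beta|t|}dt$. These are constant if $a=1$. They tend to $1$ if $a<1$, because then $\beta\to0$ and $\beta^2D/N=\lambda\beta\to0$. It follows that $A\asymp K_0$, so $A$ is a probability. Equation~(\ref{local}) with $u_D=f$ then gives $K\asymp K_0$. For $a<1$ the same steps give $K/K_0\to1$ uniformly.

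An exact rule thus exists at large $D$ for every $\lambda<2^a$, which proves eq.~(\ref{floor}). It has $\ln K(0)=-s_1LN+o(N)$, and $s_1L\to\max(\lambda-1,0)$ as $\epsilon\to0$, which proves eq.~(\ref{price}). If $\lambda<1$ we may choose $\epsilon$ so that $s_1=0$. Then $e^{k_0}$ is the Metropolis function on the window, and for $a<1$ eq.~(\ref{free}) follows. This completes the proof of (III).

Log-concave densities give examples in which no limit of large $D$ is needed. Suppose that $\ln f$ is concave, with slope tending to a finite $\gamma$ as $x\to-\infty$. Then $f(x+t)\le e^{\gamma t}f(x)$ for $t\ge0$, so $K(-\Delta)\le e^{2\gamma\Delta}K(\Delta)$ for $\Delta\ge0$, and every exact rule has $\beta\le2\gamma$. Moreover $\widetilde f(s)$ is finite for $0\le s<\gamma$, and $\Pr(\xi<-t)=e^{-\gamma t+o(t)}$. By (I) and (II), for every $D>0$,
\begin{equation}
\beta_{\max}(D)=\begin{cases}2\gamma,&f\text{ rough},\\ \gamma,&f\text{ quasi-analytic}.\end{cases}
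\label{two}
\end{equation}
The Laplace density and its repeated convolutions are rough, since their transforms decay as powers. The temperature reached in eq.~(\ref{crude}) is therefore the lowest possible. Adding an independent Gaussian error, however small, makes these densities quasi-analytic and doubles the limiting temperature.

The quasi-analytic case also arises in an idealised form of the protein design problem of Ref.~\cite{BFB}. Let folding times be exponentially distributed, and let the energy be the logarithm of their mean. Estimate $\Delta$ by the log ratio of the sample means from $n$ runs of each design. The error density is proportional to $\cosh^{-2n}(x/2)$, which is logistic for $n=1$. It is log-concave with $\gamma=n$, and its transform $|\Gamma(n+i\omega)/\Gamma(n)|^2$ decays exponentially. No rule based on this estimate is exact below $T=1/n$, however small the window.

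The contrast is greater for heavy tails. The normalised densities $e^{-\gamma|x|^a}$ with $0<a\le1$, and $(1+|x|)^{-1-\alpha}$, are mixtures of Laplace densities. Their transforms are thus at least $1/[C(1+\omega^2)]$, so they are rough and (III) applies. For instance $f=\frac12(1+|x|)^{-2}$ has no mean, yet it has $\beta_{\max}\sim(\ln D)/D$. At any fixed fraction of this $\beta$ below one, exact rules approach the acceptance of the noiseless Metropolis algorithm. The Cauchy density has tails of the same order, and by (I) admits no exact rule at any finite temperature on any window.

These results concern a single estimate with a known error density, and exact balance over a continuum of energy changes. The correction $B$ is obtained by duality, and we have not given a formula for it. Densities with very irregular transforms can fall outside both classes in eq.~(\ref{classes}), and we leave them open. The obstruction in (I) is specifically to exactness. Whenever $\widetilde f(\beta/2)<\infty$, the clipped rule used for (II) brings the ratio $K(\Delta)/K(-\Delta)$ arbitrarily close to its thermal value on the window without any correction, at the price of low acceptance.

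For the rough densities of (III), the restriction of Ball, Fink and Bowler keeps a precise meaning. Its finite form, $\beta D\le V(D)$, marks the end of the range in which neutral moves suffer no loss of acceptance to leading exponential order. Exact equilibrium remains possible until $\beta D\sim V(2D)$, because a move and its reverse differ in energy change by up to $2D$. Equation~(\ref{price}) gives the cost of cooling between the two.

\end{document}
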